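# The Exact Growth Condition for Convergence of a Tikhonov Regularized Proximal Point Algorithm without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm $x_{k+1}\in\operatorname{prox}_{\beta_kf}(dx_k)$, $0<d<1$, and the system $\dot x+\beta(t)\nabla f(x)+cx=0$, for a nonconvex analytic or semialgebraic function $f$ with Łojasiewicz exponent $\theta$. For every nondecreasing $\beta$ such that $\beta^{-(1-\theta)/\theta}$ is summable, respectively integrable, we prove that bounded iterates and trajectories converge, with rates for the values and the gradients. This condition is sharp. For each rational $\theta$ there is one function on $\mathbb R^3$, a polynomial for infinitely many $\theta$, with the following property: every regular schedule that violates the condition can be enlarged, by at most a logarithmic factor, so that convergence fails. The enlarged schedule satisfies the hypotheses used in the convex case.

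## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, and consider the problem
$$\min\{f(x):x\in\mathbb R^n\},\tag{$\mathcal P$}$$
with solution set $S$. Given $c>0$ and $0<d<1$, Bagy, Chbani and Riahi [3] approach $(\mathcal P)$ through the system
$$\dot x(t)+\beta(t)\nabla f(x(t))+cx(t)=0\tag{1}$$
and its implicit discretization
$$x_{k+1}\in\operatorname{prox}_{\beta_kf}(dx_k):=\operatorname{argmin}_y\Big(\beta_kf(y)+\tfrac12\|y-dx_k\|^2\Big).\tag{2}$$
For convex $f$ they obtain convergence to the minimum norm solution. Their hypotheses hold, with $c>1$ and $\beta_k=\beta(k)$, whenever
$$\beta\to+\infty,\qquad\dot\beta>0,\qquad\dot\beta/\beta\to0,\qquad\ddot\beta/\dot\beta\to0.\tag{3}$$
Thus $\ln t$, $t^m$ and $e^{\sqrt t}$ are equally admissible, and the size of $\beta$ only affects the rates.

We ask whether, for a nonconvex polynomial or analytic $f$, the size of $\beta$ decides convergence itself. It does. If $f$ has Łojasiewicz exponent $\theta$, the dividing line is
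$$\int^{+\infty}\beta(t)^{-\frac{1-\theta}{\theta}}\,dt<+\infty.\tag{4}$$

To compare with earlier work, take $\int\beta$ as the time variable. Then (1) becomes $\dot x+\nabla f(x)+\varepsilon x=0$ with $\varepsilon=c/\beta\notin L^1$, and (4) reads $\varepsilon\in L^{1/\theta}$. In the convex case, $\varepsilon\notin L^1$ is what selects the minimum norm solution [1, 7]. Without convexity, convergence for $\varepsilon=0$ is the theorem of Łojasiewicz [15] and Kurdyka [12]. Its extensions to perturbed systems and algorithms [6, 10, 11] require at least an integrable perturbation, so they do not reach (1) or (2). For a small constant $\varepsilon$, the slow decrease of the norm along a manifold of minimizers is described in [5].

Condition (4) is familiar from convex penalization. For $f=\operatorname{dist}(\cdot,S)^{1/(1-\theta)}$ with $S$ convex, it is the sufficient condition of Attouch and Czarnecki [2]. On the negative side, Tikhonov paths of smooth convex functions can have infinite length [4], and the adaptive dynamics of AdamW can fail to converge on a polynomial [19]. In our example the dynamics is a plain gradient flow, the Tikhonov path converges, and the oscillation is produced by one monotone scalar parameter.

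Our proof starts from a Lyapunov function that is Lipschitz in $\lambda=\beta^{-(1-\theta)/\theta}$. While the energy is large compared with $\lambda$, a variant of Kurdyka's argument [12] bounds the length of the trajectory. For the remaining times we do not estimate the length. Instead, we construct $C^{1,1}$ functions that separate points and vary at speed $\mathcal O(\lambda)$ along the trajectory. Their gradients are tangent to a Lipschitz stratification. Functions of class $C^1$ with gradients tangent to a stratification were constructed by Drusvyatskiy and Larsson [9], and Lipschitz stratifications were applied to the subgradient method by Lai and Song [14]. The Lipschitz continuity of our gradients is what yields exactly (4).

Section 2 treats the system (1), and Section 3 shows that (4) is sharp. Section 4 proves both results for the algorithm (2). Section 5 applies them to the two families of schedules in [3]. The geometric lemmas are proved in the Appendix.

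**Conventions.** *Definable* refers to a fixed polynomially bounded o-minimal structure on the real field [8], such as the globally subanalytic sets. A function is *tame* if its restriction to each ball is definable. Real analytic functions and semialgebraic functions are tame for that structure. We fix a rational $\theta\in\,]0,1[$ and put
$$q=\frac1{1-\theta},\qquad\lambda=\beta^{-1/(q-1)},\qquad\text{so that}\quad\beta=\lambda^{1-q},\quad\beta^{-1/\theta}=\lambda^q.$$
The letters $C$ and $\kappa$ denote positive constants.

## 2. Convergence in the continuous case

Let $x:[t_0,+\infty[\,\to\mathbb R^n$ be a bounded solution of (1). We use the following conditions.

$(\mathbf H_f)$ The function $f$ is tame and $C^1$. Every cluster point $\bar x$ of $x(\cdot)$ has a neighbourhood on which $\|\nabla f\|\ge\kappa|f-f(\bar x)|^\theta$ for some $\kappa>0$.

$(\mathbf H_\beta)$ The function $\beta$ is positive, $C^1$ and nondecreasing, and $\int^{+\infty}\lambda(t)\,dt<+\infty$.

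**Theorem 2.1.** *Under $(\mathbf H_f)$ and $(\mathbf H_\beta)$, $x(t)$ converges to a critical point $\bar x$ of $f$, and*
$$|f(x(t))-f(\bar x)|=\mathcal O\big(\beta(t-1)^{-1/\theta}\big),\qquad\int_t^{t+1}\|\beta(\tau)\nabla f(x(\tau))+c\bar x\|\,d\tau\to0.\tag{5}$$
*If moreover $\int^{+\infty}\sqrt{\lambda(t)/t}\,dt<+\infty$, the trajectory has finite length.*

*Proof.* **Step 1: the energy.** The function $f(x(t))+\frac c{2\beta(t)}\|x(t)\|^2$ is bounded and nonincreasing, and $\beta\to+\infty$. Hence $f(x(t))$ has a limit, which we take to be $0$. By compactness of the cluster set, $x(t)$ eventually stays in a finite union $V$ of open balls on which $\|\nabla f\|\ge\kappa|f|^\theta$. From now on $t$ is large, and in particular $\lambda(t)<1$. Choose $K$ such that
$$\kappa K^{q-1}\ge4\big(1+c\sup\nolimits_V\|x\|\big).$$
Let $\Theta$ be the odd $C^1$ function with $\Theta(u)=u$ on $[0,K^q]$ and $\Theta(u)=qK^{q-1}u^{1/q}-(q-1)K^q$ for $u\ge K^q$. On $V\times\,]0,1[$ define
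$$M(x,\lambda)=\tfrac c2\|x\|^2+\lambda\,\Theta\big(f(x)/\lambda^q\big).$$
This function is $C^1$, bounded and definable. With $u=f(x)/\lambda^q$,
$$|\partial_\lambda M|=|\Theta(u)-qu\Theta'(u)|\le L_0:=(q-1)K^q,\qquad\nabla_xM=cx+\Theta'(u)\beta\nabla f(x).$$

Call a time *inner* if $|f(x(t))|\le(K\lambda(t))^q$, and *outer* otherwise. At inner times, $\nabla_xM=-\dot x$. At outer times, put $A=\Theta'(u)\beta\nabla f=K^{q-1}|f|^{-\theta}\nabla f$ and $B=\beta\nabla f$. These vectors have the same direction, and $\|B\|\ge\|A\|\ge4(1+c\|x\|)$. Therefore
$$-\langle\nabla_xM,\dot x\rangle=\langle A+cx,B+cx\rangle\ge\tfrac12\|A\|\|B\|\ge2\|B\|\ge\|\dot x\|.$$
So $M+L_0\lambda$ is nonincreasing along the trajectory, and has a finite limit $M_\infty$. Set
$$W=M+L_0\lambda-M_\infty,\qquad w(t)=W(x(t),\lambda(t)),\qquad L=2L_0.$$
Then $W$ is $L$-Lipschitz in $\lambda$, $w$ decreases to $0$, and
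$$\dot w\le-\|\dot x\|^2\ \text{ at inner times},\qquad\dot w\le-\|\dot x\|\ \text{ at outer times}.\tag{6}$$

**Step 2: length at high energy.** Let $T$ be the set of inner times at which $w<4L\lambda$. At a large inner time outside $T$, Lemma 6.2(i) gives
$$\|\dot x\|\le\psi(w)\|\dot x\|^2\le-\psi(w)\dot w,$$
where $\psi$ is integrable near $0$. Together with (6), this shows that
$$\int_{t\notin T}\|\dot x\|\,dt<+\infty.\tag{7}$$

**Step 3: convergence.** Suppose that $a\ne a'$ are cluster points. Take $\phi$ from Lemma 6.2(ii), and put $\Phi(t)=\phi(x(t),\lambda(t),w(t))$. Then
$$|\dot\Phi|\le|\langle\nabla_x\phi,\dot x\rangle|+C(|\dot\lambda|+|\dot w|).$$
The last term is integrable because $\lambda$ and $w$ are monotone and bounded. The first term is integrable outside $T$ by (7). On $T$ we have $\dot x=-\nabla_xW$, so it is at most $C(\lambda+w)\le C'\lambda$, which is integrable by $(\mathbf H_\beta)$.

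Thus $\Phi$ converges. This forces $\phi(a,0,0)=\phi(a',0,0)$, a contradiction. Hence $x(t)$ converges to some $\bar x$.

**Step 4: rates.** By (6), $\int_t^{t+1}\|\dot x\|\le w(t)+\sqrt{w(t)}\to0$. This gives the second part of (5), and then $\nabla f(\bar x)=0$.

Let $\rho(t)=\operatorname{sign}f(x(t))\,|f(x(t))|^{1/q}$, which tends to $0$. At outer times,
$$\dot\rho\le-\tfrac1q|f|^{-\theta}\|\nabla f\|\,(\|B\|-c\|x\|)\le-\kappa/q.$$
If $\rho(t)<-K\lambda(t)$, this inequality persists and $\rho\to-\infty$, which is impossible. If $\rho(t)>K\lambda(t-1)$, going backward in time shows that all of $[t-1,t]$ is outer. Then $\rho(t-1)\ge\kappa/q$, which is impossible for large $t$. This proves the first part of (5).

Finally, (6) and the monotonicity of $w$ give $\int_{T\cap[2^j,2^{j+1}]}\|\dot x\|^2\le4L\lambda(2^j)$. By the Cauchy–Schwarz inequality,
$$\int_T\|\dot x\|\le C+C\sum_j\sqrt{2^j\lambda(2^j)}.$$
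The sum is finite when $\sqrt{\lambda(t)/t}$ is integrable, and (7) completes the proof. ∎

## 3. Example of a nonconvergent trajectory

Call a positive $C^2$ function $b$ *regular* if $t\dot b/b\to m\in\,]0,+\infty[$ and $\ddot b/\dot b\to0$. For instance, $t^m\ln^pt$ is regular when $m>0$.

**Theorem 3.1.** *There is a coercive semialgebraic $C^1$ function $f$ on $\mathbb R^3$, which is a polynomial if $q\in\{6,8,10,\dots\}$, with the following properties.*

**i)** *$S$ is the unit sphere, $\min f=0$, $f\ge\frac1q\operatorname{dist}(\cdot,S)^q$, and $\|\nabla f\|\ge\kappa f^\theta$ near $S$.*

**ii)** *Let $c>0$, and let $b$ be regular with $\int^{+\infty}b^{-1/(q-1)}=+\infty$. Then there is a $C^2$ function $\beta$ on a half-line, satisfying (3) and $b\le\beta\le b\ln t$, for which (1) has a bounded solution without a limit.*

The regularized objective will have a curved valley of Rosenbrock type, whose width shrinks as $\beta$ grows. A quick increase of $\beta$ moves the valley under the current point, and leaves that point at the upper end. During the slow increase that follows, the point descends around the bend, which takes it a fixed distance away. This cycle is repeated forever.

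### 3.1. The function

Put
$$R(\xi,\eta)=v^2+\big(100\xi-10v(1-v)\big)^2,\qquad v=4(\eta-1).$$
This is the squared norm of a diffeomorphism of the plane. So its only critical point is the nondegenerate zero $(0,1)$. Also $R(0,\frac54)=1$, and
$$R\le4\ \Longrightarrow\ \tfrac12\le\eta\le\tfrac32,\quad|\xi|\le0.62,\quad100\xi\ge10v(1-v)-2.\tag{8}$$

If $q\in\{6,8,\dots\}$, let $\tilde R=R$. Otherwise let $\tilde R=\chi\circ R$, where $\chi$ is a nondecreasing semialgebraic $C^2$ function that is the identity on $[0,4]$ and is constant on $[5,+\infty[$. For $x=(\xi,y,u)$ and $z=1-\|x\|^2$, define
$$f(x)=|z|^q\Big(\frac1q+\delta\,\tilde R\big(\xi,y^3/z\big)\Big),\qquad f(x)=0\ \text{ if }z=0,$$
where $\delta>0$ is small and depends only on $q$. In the first case this is the polynomial
$$f=\frac{z^q}q+\delta z^{q-4}\Big[16z^2(y^3-z)^2+\big(100\xi z^2-40(y^3-z)(5z-4y^3)\big)^2\Big].$$
In the second case $\nabla\tilde R$ has compact support, so $\nabla f=\mathcal O(|z|^{q-1})$ near the sphere, and $f$ is $C^1$.

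*Proof of* **i)**. We have $f\ge|z|^q/q$ and $|z|\ge\big|1-\|x\|\big|$, so only the gradient inequality needs proof. With $\eta=y^3/z$,
$$-z\langle x,\nabla f\rangle=|z|^q\Big[2\|x\|^2\big(1+\delta(q\tilde R-\eta\tilde R_\eta)\big)-\delta z\big(\xi\tilde R_\xi+3\eta\tilde R_\eta\big)\Big].$$
For $|\xi|\le2$,
$$q\tilde R-\eta\tilde R_\eta\ge\tilde R-C,\qquad|\xi\tilde R_\xi|+|\eta\tilde R_\eta|\le C(1+\tilde R).$$
In the truncated case all these quantities are bounded. In the polynomial case the bounds hold because $R$ is a quartic in $\eta$ with constant positive leading coefficient, and $q>5$.

For small $\delta$ and $|z|$, the bracket is therefore at least $1+\delta\tilde R$. Hence $|z|\,\|x\|\,\|\nabla f\|\ge f$, and we conclude using $|z|\le(qf)^{1/q}$. ∎

### 3.2. Rescaled variables

Write $\beta=\frac c2\sigma^{1-q}$, and define the *state*
$$\Pi_\sigma(x)=(\xi,\omega,s):=(\xi,\ y^3/\sigma,\ z/\sigma).$$
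Up to a term independent of $x$,
$$\beta f(x)+\tfrac c2\|x\|^2=\tfrac{c\sigma}2\,G(\Pi_\sigma(x)),\tag{9}$$
where
$$G(\xi,\omega,s)=U(s)+\delta|s|^q\tilde R(\xi,\omega/s),\qquad U(s)=\tfrac1q|s|^q-s+1-\tfrac1q.$$
Note that $G\ge U\ge0$, and that $U$ vanishes only at $s=1$. Consider the sets
$$\mathcal B=\{|\xi|\le\tfrac23,\ \tfrac14\le\omega\le2,\ |s-1|\le\tfrac12\},\qquad D=\{G\le3\delta\},$$
$$\mathcal B_0=\{|\xi|\le0.63,\ 0.4\le\omega\le1.6,\ |s-1|\le C_1\delta\}.$$
On $\mathcal B$, the function $G$ is $C^2$ and $G_s=s^{q-1}-1+\mathcal O(\delta)$. We choose $C_1$ large and independent of $\delta$, and then fix $\delta$ so small that $C_1\delta<\frac14$ and the following hold.

- **(G1)** On $\mathcal B$, $\operatorname{sign}(s-1)\,G_s\ge\delta$ whenever $|s-1|\ge C_1\delta/2$.
- **(G2)** $G(0,\frac54,s)\le\frac32\delta$ for $|s-1|\le C_1\delta$.
- **(G3)** $U(s)\le\max_{\mathcal B_0}G$ implies $|s-1|<\frac12$.
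- **(G4)** $D$ is a compact subset of $\mathcal B$ on which $|\xi|\le0.62$ and $0.45\le\omega\le1.55$. Points of $D$ with $|\omega-\frac98|\le\frac1{100}$ satisfy $\xi\ge\frac1{250}$.
- **(G5)** $G\le C\|\nabla G\|^2$ on $D$, and $G$ vanishes only at $P_*=(0,1,1)$.

Property (G1) follows from the expansion of $G_s$. Properties (G2) and (G3) hold because $G(0,\frac54,s)=\delta+\mathcal O(\delta^2)$ in the stated range and $\max_{\mathcal B_0}G=\mathcal O(\delta)$. On $D$ we have $s=1+\mathcal O(\sqrt\delta)$, and hence $\tilde R=R<4$, so (8) gives (G4). In the coordinates $(\xi,\eta,s)$, we have $G=U(s)+\delta s^qR(\xi,\eta)$ near $D$. Its only critical point there is a nondegenerate zero, which gives (G5).

From now on, constants may depend on $\delta$ and $c$. If $\Pi_\sigma(x)\in\mathcal B$, then (9) gives
$$\beta\nabla f(x)+cx=\tfrac c2\big(\sigma G_\xi\,e_1+3y^2G_\omega\,e_2-2G_s\,x\big).\tag{10}$$
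For small $\sigma$ we have $\det(e_1,e_2,x)^2=u^2\ge\frac12$. Since $y^3=\sigma\omega$, it follows that
$$\|\beta\nabla f(x)+cx\|^2\ge\kappa\big(\sigma^2G_\xi^2+\sigma^{4/3}G_\omega^2+G_s^2\big).\tag{11}$$

### 3.3. The schedule

Write $b=\frac c2\bar\sigma^{1-q}$. Then $\int^{+\infty}\bar\sigma=+\infty$, so $\bar\sigma=t^{-\alpha+o(1)}$ with $0<\alpha\le1$. For integers $t_j$ to be chosen, let $I_j$ be the interval with centre $t_j$ and radius $\lceil\ln^2t_j\rceil$, and let $J_j$ be the gap between $I_j$ and $I_{j+1}$. Put
$$a_j(t)=\frac{\ln(5/4)}{4j}\,\cosh^{-2}\frac{t-t_j}{2j}.$$
Then $\int_{\mathbb R}a_j=\ln\frac54$, $\ a_j\le\frac1je^{-|t-t_j|/j}$ and $|\dot a_j|\le a_j/j$. Choose the $t_j$ successively, so large that $I_j$ lies to the right of $I_{j-1}$ and
$$\ln\ln t_j\ge j^2,\qquad a_j(t)\le\frac{2^{-j}}t\ \text{ on }[1,+\infty[\,\setminus I_j,\qquad\int_{\mathbb R\setminus I_j}a_j\le2^{-j},\qquad\int_{J_{j-1}}\bar\sigma\ge2^j.$$
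Define
$$\zeta(t)=\sum_j\int_{-\infty}^ta_j,\qquad\sigma=\bar\sigma e^{-\zeta},\qquad\beta=\tfrac c2\sigma^{1-q},\qquad r=-\frac{\dot\sigma}\sigma=\frac{\dot b}{(q-1)b}+\sum_ja_j.$$
On $I_j\cup J_j$ we have $1\le e^\zeta\le e\,(5/4)^j$. Hence $b\le\beta\le b\ln t$ for large $t$, and $\sigma=t^{-\alpha+o(1)}$. Moreover, $r=\mathcal O(1/t)$ on the gaps, and $r=a_j+\mathcal O(1/t)$ on $I_j$. Consequently $r\to0$, and
$$\sup_{J_j}r^2\sigma^{-4/3}\to0,\qquad\int_{J_j}\sigma\to+\infty,\tag{12}$$
$$\int_{I_j}r\to\ln\tfrac54,\qquad|I_j|\sup_{I_j}\sigma^{1/3}\to0.\tag{13}$$

For each fixed $N$, we have $\sum_{j<N}|\dot a_j|=o(1/t)=o(r)$ and $\sum_{j\ge N}|\dot a_j|\le r/N$. Since $b$ is regular, this gives $\dot r/r\to0$. As $\dot\beta/\beta=(q-1)r$ and $\ddot\beta/\dot\beta=(q-1)r+\dot r/r$, condition (3) holds.

### 3.4. Proof of ii)

Let $x(\cdot)$ solve (1), and put $P(t)=\Pi_{\sigma(t)}(x(t))$ and $\gamma=G(P)$. While $P\in\mathcal B$, (9) and (10) give
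$$\dot\gamma=-\frac2{c\sigma}\|\dot x\|^2+r(\omega G_\omega+sG_s),\qquad\dot s=-\frac{2c\|x\|^2}\sigma G_s+\mathcal O(1).\tag{14}$$
By (G1), the inequality $|s-1|\le C_1\delta$ is therefore preserved at large times. By (11) and Young's inequality,
$$\dot\gamma\le-\kappa\sigma\|\nabla G\|^2+Cr^2\sigma^{-1/3}.\tag{15}$$

Suppose that $j$ is large and that, at the beginning of $J_j$,
$$\gamma\le2\delta,\qquad|s-1|\le C_1\delta,\qquad\omega\ge\tfrac65.\tag{16}$$
We show that (16) holds again at the beginning of $J_{j+1}$. All terms $o(1)$ below tend to zero as $j\to\infty$, uniformly over the data satisfying (16).

*The slow phase $J_j$.* While $P\in D$, (15), (G5) and (12) give $\dot\gamma\le-\kappa\sigma(\gamma-\epsilon_j)$ with $\epsilon_j\to0$. So $\gamma\le2\delta$ throughout $J_j$, and $\gamma=o(1)$ at its end. Thus $J_j$ ends with $P=P_*+o(1)$, and in particular with $\xi=o(1)$. Meanwhile $\omega$ has crossed the value $\frac98$. By (G4), $\xi\ge\frac1{250}$ at that time.

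*The quick phase $I_{j+1}$.* Let $t'$ be its left endpoint. While $P\in\mathcal B$, integrating the first identity in (14) and using (13) gives $\int_{t'}^t\|\dot x\|^2\le C\sigma$. Hence
$$\|x(t)-x(t')\|\le C\sqrt{\sigma|I_{j+1}|}=o(\sigma^{1/3}).$$
Therefore
$$\xi(t)=o(1),\qquad\omega(t)=\frac{\sigma(t')}{\sigma(t)}+o(1),\qquad|s(t)-1|\le C_1\delta.$$
By (13), the state cannot reach the boundary of $\mathcal B$, and the phase ends with $\omega=\frac54+o(1)$. Now (G2) gives (16).

Start from the state $(0,\frac54,1)$ at the beginning of a sufficiently late gap. By induction, the solution is global and bounded, its cluster points lie on $S$, and
$$\liminf_{t\to+\infty}|\xi(t)|=0,\qquad\limsup_{t\to+\infty}\xi(t)\ge\tfrac1{250}.\qquad∎$$

By (9), the regularized objective has exactly two minimizers, the points of $\Pi_\sigma^{-1}(P_*)$. They converge to $(0,0,\pm1)$, so the oscillation does not come from the Tikhonov path.

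## 4. Implicit discretization for nonsmooth nonconvex functions

We now allow $f$ to take the value $+\infty$. Write $\dot x_k=x_{k+1}-x_k$ and $\lambda_k=\beta_k^{-1/(q-1)}$. The gradient inequality is replaced by the corresponding growth condition.

$(\mathbf H_f')$ The function $f$ is proper, lower semicontinuous and tame, and $S\ne\emptyset$. On each ball, $f-\min f\ge\kappa\operatorname{dist}(\cdot,S)^q$ for some $\kappa>0$.

$(\mathbf H_{\beta_k})$ The sequence $(\beta_k)$ is positive and nondecreasing, and $\sum_k\lambda_k<+\infty$.

Normalize $\min f=0$, and let $x^*$ be a point of $S$ of least norm. As energy we take the Moreau envelope
$$M(x,\lambda)=\min_y\Big(\beta f(y)+\tfrac{1-d}2\|y\|^2+\tfrac d2\|y-x\|^2\Big),\qquad\beta=\lambda^{1-q}.\tag{17}$$
Expanding the squares shows that the minimizers in (17) are exactly the points of $\operatorname{prox}_{\beta f}(dx)$.

**Lemma 4.1.** *Assume $(\mathbf H_f')$, and let $V$ be an open ball. On $V\times\,]0,1[$, the function $M$ is bounded, definable, and Lipschitz in $\lambda$ uniformly in $x$. For $(x,\lambda)$ in this set and $y\in\operatorname{prox}_{\beta f}(dx)$:*

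**i)** $f(y)\le C\lambda^q$;

**ii)** $M(y,\lambda)\le M(x,\lambda)-\frac d2\|y-x\|^2$;

**iii)** $M(x',\lambda)\le M(x,\lambda)+d\langle x-y,x'-x\rangle+\frac d2\|x'-x\|^2$ *for all $x'$.*

*Proof.* For every $a\in S$,
$$\beta f(y)+\tfrac12\|y-dx\|^2\le\tfrac12\|a-dx\|^2.\tag{18}$$
Taking $a=x^*$ shows that $y$ stays in a fixed ball, so $M$ is definable. Testing (17) with $x^*$ shows that $M$ is bounded. Taking for $a$ a point of $S$ nearest to $y$ gives
$$\beta f(y)\le C\operatorname{dist}(y,S)\le Cf(y)^{1/q},$$
which is i).

As a function of $\beta$, $M$ is concave, with supergradient $f(y)\in[0,C\lambda^q]$. Since $d\beta/d\lambda=(1-q)\lambda^{-q}$, it is Lipschitz in $\lambda$. For ii) and iii), use $y$ as a test point in the definitions of $M(y,\lambda)$ and $M(x',\lambda)$. ∎

**Theorem 4.2.** *Assume $(\mathbf H_f')$ and $(\mathbf H_{\beta_k})$, and let $(x_k)$ be a bounded sequence generated by (2). Then:*

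**i)** *$x_k$ converges to some $\bar x\in S$, which is a point of $S$ nearest to $d\bar x$;*

**ii)** *$f(x_{k+1})-\min f=\mathcal O(\beta_k^{-1/\theta})$, and there are proximal subgradients $g_k$ of $f$ at $x_{k+1}$ such that $\beta_kg_k\to-(1-d)\bar x$;*

**iii)** *if $\sum_k\sqrt{\lambda_k/k}<+\infty$, then $\sum_k\|\dot x_k\|<+\infty$.*

*If $d<\frac12$, every sequence generated by (2) is bounded, and $\|\bar x\|\le\|x^*\|/(1-2d)$.*

*Proof.* Let $V$ be an open ball containing the sequence, and let $L_0>0$ be a Lipschitz constant from Lemma 4.1. For large $k$, the sequence $M(x_k,\lambda_k)+L_0\lambda_k$ is nonincreasing, with some limit $M_\infty$. Put $W=M+L_0\lambda-M_\infty$, $L=2L_0$ and $w_k=W(x_k,\lambda_k)$. By Lemma 4.1,
$$\tfrac d2\|\dot x_k\|^2\le w_k-w_{k+1},\tag{19}$$
and $-d\dot x_k$ is a supergradient of $W(\cdot,\lambda_k)$ at $x_k$.

Let $T=\{k:w_k<4L\lambda_k\}$. For large $k\notin T$, Lemma 6.2(i) and (19) give
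$$\|\dot x_k\|\le d\,\psi(w_k)\|\dot x_k\|^2\le2\int_{w_{k+1}}^{w_k}\psi.$$
Hence $\sum_{k\notin T}\|\dot x_k\|<+\infty$.

Suppose that $a\ne a'$ are cluster points. Take $\phi$ from Lemma 6.2(ii), and put $\Phi_k=\phi(x_k,\lambda_k,w_k)$. Since $\nabla\phi$ is Lipschitz,
$$|\Phi_{k+1}-\Phi_k|\le|\langle\nabla_x\phi(x_k,\lambda_k,w_k),\dot x_k\rangle|+C\big(\|\dot x_k\|^2+\lambda_k-\lambda_{k+1}+w_k-w_{k+1}\big).$$
The first term is at most $C\|\dot x_k\|$ for $k\notin T$, and at most $C\lambda_k$ for $k\in T$. So the right side is summable and $\Phi_k$ converges. This contradicts $\phi(a,0,0)\ne\phi(a',0,0)$, and therefore $x_k$ converges to some $\bar x$.

Lemma 4.1(i) gives the rate for the values, and $\bar x\in S$ by lower semicontinuity. By (18), $\|x_{k+1}-dx_k\|\le\|a-dx_k\|$ for all $a\in S$, and passing to the limit completes i). For ii), take $g_k=(dx_k-x_{k+1})/\beta_k$.

By (19), the sum of $\|\dot x_k\|^2$ over $T\cap[2^j,2^{j+1}[$ is at most $C\lambda_{2^j}$. The Cauchy–Schwarz inequality then gives iii). Finally, (18) with $a=x^*$ yields $\|x_{k+1}\|\le2d\|x_k\|+\|x^*\|$, which proves the last assertion. ∎

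Assertion i) says that $-\bar x$ is a proximal normal to $S$ at $\bar x$. Thus the limit is stationary for the norm on $S$, and it equals $x^*$ whenever $S$ is convex.

**Theorem 4.3.** *Let $0<d<1$. Let $f$ and $\beta$ be those constructed for Theorem 3.1 with $c=1-d$, and put $\beta_k=\beta(k)$. Then (2) generates, from a suitable initial index and point, a bounded sequence without a limit.*

*Proof.* We keep the notation of Section 3, and put
$$\sigma_k=\sigma(k),\quad r_k=\int_k^{k+1}r,\quad P_k=\Pi_{\sigma_k}(x_k),\quad P_k'=\Pi_{\sigma_k}(x_{k+1}),\quad\gamma_k=G(P_k).$$
The state $P_{k+1}$ is obtained from $P_k'$ by multiplying $\omega$ and $s$ by $e^{r_k}=1+o(1)$.

Suppose that $k$ is large and $P_k\in\mathcal B_0$. By (9) and (17),
$$G(P_k')+\frac d{c\sigma_k}\|\dot x_k\|^2\le\gamma_k,\qquad-d\,\dot x_k=\beta_k\nabla f(x_{k+1})+cx_{k+1}.\tag{20}$$
Since $G\ge0$, we get
$$\|\dot x_k\|\le C\sqrt{\sigma_k}.\tag{21}$$
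So $\xi$ and $\omega$ change by $o(1)$, and (G3) shows that $P_k'\in\mathcal B$. Then (11), (20) and (21) give $G_s(P_k')=o(1)$. By (G1), $|s-1|\le C_1\delta/2$ at $P_k'$. Hence $|s-1|\le C_1\delta$ at $P_{k+1}$.

Taylor's formula gives
$$\gamma_{k+1}\le G(P_k')+Cr_k\big(|G_\omega|+|G_s|\big)(P_k')+Cr_k^2.\tag{22}$$
Combining (22) with (20), (11) and Young's inequality, we obtain
$$\gamma_{k+1}\le\gamma_k-\kappa\sigma_k\|\nabla G(P_k')\|^2+Cr_k^2\sigma_k^{-1/3}.$$
If also $\gamma_k\le2\delta$, then $P_k'\in D$, and (22) and (G5) give $\gamma_{k+1}\le C\|\nabla G(P_k')\|^2+Cr_k^2$. When $[k,k+1]\subset J_j$, (12) therefore yields
$$\gamma_{k+1}-\epsilon_j\le\frac{\gamma_k-\epsilon_j}{1+\kappa\sigma_k},\qquad\epsilon_j\to0.\tag{23}$$

Now assume (16) at the beginning of $J_j$. By (23) and (G4), the state stays in $D\cap\mathcal B_0$ during $J_j$. By (12), it ends at $P_*+o(1)$. Since $\omega$ changes by $o(1)$ at each step, it comes within $\frac1{100}$ of $\frac98$ on the way, and there $\xi\ge\frac1{250}$.

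During $I_{j+1}$, as long as the state is in $\mathcal B_0$, (21) bounds the total displacement by $C\sqrt\sigma\,\ln^2t_{j+1}=o(\sigma^{1/3})$. So $\xi=o(1)$, and $\omega$ equals, up to $o(1)$, the factor by which $\sigma$ has decreased. The state therefore stays in $\mathcal B_0$ and ends with $\omega=\frac54+o(1)$. By (G2), (16) holds again.

Starting from the state $(0,\frac54,1)$, we conclude as in Section 3.4. ∎

## 5. Application to special cases

Theorems 2.1, 3.1, 4.2 and 4.3 combine into the following criterion.

**Corollary 5.1.** *Fix $c>0$, $0<d<1$ and a regular function $b$. The following are equivalent.*

**a)** $\int^{+\infty}b(t)^{-(1-\theta)/\theta}\,dt<+\infty$.

**b)** *In every dimension, and for every nondecreasing $C^1$ function $\beta\ge b$, every bounded solution of (1) for which $(\mathbf H_f)$ holds converges.*

**c)** *In every dimension, for every $f$ satisfying $(\mathbf H_f')$ and every nondecreasing sequence $\beta_k\ge b(k)$, every bounded sequence generated by (2) converges.*

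*The equivalence persists if only schedules satisfying (3) are admitted.*

The corollary describes what a lower bound on the schedule can guarantee. When a) fails, it makes no claim about the single choice $\beta=b$. We also do not claim that our conditions for finite length are optimal.

### 5.1. Case $\beta\ge t^m\ln^pt$

Put $m_*=q-1=\theta/(1-\theta)$. For quadratic growth, $m_*=1$.

**Proposition 5.2.** *Let $m,p\ge0$ and $b=t^m\ln^pt$. Assertions* b) *and* c) *hold if and only if*
$$m>m_*,\qquad\text{or}\qquad m=m_*\ \text{ and }\ p>m_*.$$
*Moreover, for every $m$ there are a coercive polynomial on $\mathbb R^3$ and a schedule $\beta\ge t^m$ satisfying (3) for which (1) has a bounded nonconvergent solution. The same holds for (2).*

*Proof.* Apply Corollary 5.1, replacing $b$ by the eventually larger function $t^{m_*}$ if $m=0$. For the second statement, use Theorems 3.1 and 4.3 with an even $q\ge\max(6,m+1)$ and $b=t^{q-1}$. ∎

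### 5.2. Case $\beta\ge t^me^{\gamma t^r}$

For $\gamma,r>0$ these schedules exceed every power of $t$, and the exponent of $f$ no longer needs to be known.

**Proposition 5.3.** *Suppose that the schedule is nondecreasing and eventually exceeds every power of $t$, respectively of $k$. If $\beta$ is $C^1$ and $f$ is tame and $C^1$, every bounded solution of (1) has finite length. If $f$ is tame, proper and lower semicontinuous with $S\ne\emptyset$, every bounded sequence generated by (2) has finite length.*

*Proof.* The conditions on the schedule in Theorems 2.1 and 4.2(iii) hold for every $\theta$. By the Łojasiewicz inequality [12, 15] and compactness of the cluster set, $(\mathbf H_f)$ holds for some rational $\theta<1$.

The proof of Theorem 4.2 uses the growth condition on only one closed ball. There, $\tau\mapsto\inf\{f(x)-\min f:\operatorname{dist}(x,S)\ge\tau\}$ is definable and positive for $\tau>0$. Polynomial boundedness gives the growth condition for some integer $q\ge2$. ∎

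The two families of [3] thus differ once convexity is dropped. A stretched exponential lower bound guarantees convergence for all analytic objectives, and no polynomial lower bound does.

## 6. Appendix

We use three known results.

**(A) Lipschitz stratifications** (in the sense of Mostowski; see [17] for subanalytic sets and [16] for polynomially bounded structures). Let $X\subset\mathbb R^N$ be compact and definable, and let finitely many definable subsets of $X$ be given, among them a singleton. There are closed definable sets $\emptyset\ne X^0\subset\dots\subset X^N=X$ with the following properties.

- The set $X^0$ is finite, and each $X^j\setminus X^{j-1}$ is empty or a $C^1$ submanifold of dimension $j$. The connected components of these sets are the *strata*.
- Each of the given subsets is a union of strata.
- Call a vector field *tangent* if, at each point, it is tangent to the stratum of that point. There is a constant $C$ such that every tangent $\ell$-Lipschitz field on a compact set $Z$, with $X^{j-1}\subset Z\subset X^j$, extends to a tangent $C\ell$-Lipschitz field on $X^j$.

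**(B) Quasiconvex decomposition** [13]. Every definable set is a finite disjoint union of definable sets $A$ in which any two points $y,y'$ are joined by a rectifiable arc in $A$ of length at most $C\|y-y'\|$.

**(C) Whitney's extension theorem** [18, Ch. VI]. Let $Z\subset\mathbb R^N$ be bounded, and let $\nu:Z\to\mathbb R^N$ be Lipschitz with $|\langle\nu(y),y'-y\rangle|\le C\|y'-y\|^2$ for $y,y'\in Z$. Then there is $\varphi\in C^{1,1}(\mathbb R^N)$ with $\varphi=0$ and $\nabla\varphi=\nu$ on $Z$. The set $Z$ need not be closed, since the hypotheses pass to its closure.

**Lemma 6.1.** *For a stratification as in* (A)*, there is $\phi\in C^{1,1}(\mathbb R^N)$, with arbitrarily prescribed values on $X^0$, whose gradient is tangent on $X$.*

*Proof.* Decompose each $X^j\setminus X^{j-1}$, $j\ge1$, by (B), and list the pieces in order of increasing $j$. Start with a smooth compactly supported $\phi$ that is locally constant near $X^0$ and has the prescribed values. We correct it on one piece at a time.

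Suppose that $\nabla\phi$ is tangent on the union $Z$ of $X^0$ and the pieces already treated. Let $A\subset\Sigma:=X^j\setminus X^{j-1}$ be the next piece, so that $X^{j-1}\subset Z\subset X^j$. Let $Q_y$ be the orthogonal projection onto the normal space of the stratum at $y$, and put
$$\nu(y)=Q_y\nabla\phi(y),\qquad\Delta(y)=\operatorname{dist}(y,X^{j-1}).$$
Then $\nu=0$ on $Z$.

We first show that $\nu$ is Lipschitz on $X^j$. Let $y\in\Sigma$, and let $e$ be a unit tangent vector at $y$. The field equal to $e$ at $y$ and to $0$ on $X^{j-1}$ is $\Delta(y)^{-1}$-Lipschitz. Extending it by (A) gives $\|Q_{y'}e\|\le C\|y-y'\|/\Delta(y)$ for all $y'\in\Sigma$. The tangent spaces at $y$ and $y'$ have equal dimension, so
$$\|Q_y-Q_{y'}\|\le C\|y-y'\|/\Delta(y).$$
Next, extend $\nabla\phi|_{X^{j-1}}$ to a tangent Lipschitz field $\mathbf v$ on $X^j$. The field $E=\nabla\phi-\mathbf v$ is Lipschitz and vanishes on $X^{j-1}$, so $\|E\|\le C\Delta$. Also $\nu(y)=Q_yE(y)$. For $y,y'\in\Sigma$ we deduce
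$$\|\nu(y)-\nu(y')\|\le\|Q_y-Q_{y'}\|\,\|E(y)\|+\|E(y)-E(y')\|\le C\|y-y'\|.$$
For $y'\in X^{j-1}$, the same bound follows from $\|\nu(y)\|\le C\Delta(y)$.

We now check the remaining hypothesis of (C) on $Z\cup A$. It is trivial if $y\in Z$. If $y'\in Z$, it follows from $\|\nu(y)\|\le C\|y-y'\|$. If $y,y'\in A$, join them by an arc $\Gamma$ as in (B), parametrized by length. Since $\Gamma$ lies in $\Sigma$, we have $\langle\nu(\Gamma),\Gamma'\rangle=0$ almost everywhere. Hence
$$|\langle\nu(y),y'-y\rangle|=\Big|\int\langle\nu(y)-\nu(\Gamma),\Gamma'\rangle\Big|\le C\|y-y'\|^2.$$

Let $\varphi$ be given by (C). Then $\phi-\varphi$ has the same values as $\phi$ on $X^0$, and its gradient is tangent on $Z\cup A$. The construction ends after finitely many steps. ∎

A vector $g$ is a *supergradient* of a function $F$ at $x$ if $F(x')\le F(x)+\langle g,x'-x\rangle+o(\|x'-x\|)$.

**Lemma 6.2.** *Let $V\subset\mathbb R^n$ be bounded, open and definable. Let $W:V\times\,]0,1[\,\to\mathbb R$ be bounded, definable and $L$-Lipschitz in $\lambda$, with $L>0$. Below, $h=W(x,\lambda)$, and $g$ is any supergradient of $W(\cdot,\lambda)$ at $x$.*

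**(i)** *There are $h_0>0$ and a positive, nonincreasing, integrable function $\psi$ on $]0,h_0[$ such that $\psi(h)\|g\|\ge1$ whenever $4L\lambda\le h<h_0$.*

**(ii)** *For any $a\ne a'$ in $\mathbb R^n$, there is $\phi\in C^{1,1}(\mathbb R^{n+2})$ such that $\phi(a,0,0)\ne\phi(a',0,0)$ and*
$$|\langle\nabla_x\phi(x,\lambda,h),g\rangle|\le C(\lambda+|h|).$$

*Proof.* Let $Y$ be the graph of $W$. Consider a $C^1$ curve in $Y$ passing through $(x,\lambda,h)$ at $\tau=0$, with velocity $(x',\lambda',h')$. For both signs of $\tau$,
$$\tau h'\le\tau\langle g,x'\rangle+L|\tau\lambda'|+o(|\tau|).$$
Therefore
$$|h'-\langle g,x'\rangle|\le L|\lambda'|.\tag{24}$$

(i) Let $Z_h$ be the set of triples $(x,\lambda,g)$ as in the statement with $W(x,\lambda)=h\ge4L\lambda$. These sets form a definable family. If they are empty for all small $h>0$, there is nothing to prove. Otherwise they are nonempty for all small $h>0$, and we put $\mu(h)=\inf_{Z_h}\|g\|$.

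By definable choice, there is a definable curve $(x,\lambda,g)(h)\in Z_h$ with $\|g(h)\|\le\mu(h)+h$. By the monotonicity theorem, for small $h$ this curve is $C^1$, and $\lambda'$, $\|x'\|$ and the coordinates of $x$ are monotone. Since $x$ is bounded, $\|x'\|$ is integrable near $0$, and $h\|x'(h)\|\to0$.

L'Hôpital's rule gives $\lim\lambda'(h)=\lim\lambda(h)/h\in[0,\frac1{4L}]$. So (24), with $h'=1$, yields $(\mu(h)+h)\|x'(h)\|\ge\frac12$ for small $h$. It follows that $\mu(h)\|x'(h)\|\ge\frac14$ for small $h$. If $\|x'\|$ is nonincreasing, take $\psi=4\|x'\|$. Otherwise $\|x'\|$ is bounded near $0$, and a large constant will do.

(ii) Let $X$ be a closed ball centred at the origin that contains $Y$, $(a,0,0)$ and $(a',0,0)$. Apply (A) to $X$, the given subsets being these two points, $Y$, and $Y_0=X\cap(\mathbb R^n\times\{(0,0)\})$. Lemma 6.1 provides a function $\phi$ that separates the two points and has a tangent gradient.

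On $Y_0$, tangency gives $\partial_\lambda\phi=\partial_h\phi=0$. Since $\nabla\phi$ is Lipschitz,
$$|\partial_\lambda\phi|+|\partial_h\phi|\le C(\lambda+|h|)\quad\text{on }Y.$$
At a point of $Y$, the vector $\nabla\phi$ is tangent to a stratum contained in $Y$. It is thus the velocity of a $C^1$ curve in $Y$, and (24) gives
$$|\langle g,\nabla_x\phi\rangle|\le|\partial_h\phi|+L|\partial_\lambda\phi|\le C(\lambda+|h|).\qquad∎$$

## References

[1] H. Attouch, R. Cominetti, *A dynamical approach to convex minimization coupling approximation with the steepest descent method*, J. Differential Equations 128 (1996).

[2] H. Attouch, M.-O. Czarnecki, *Asymptotic behavior of coupled dynamical systems with multiscale aspects*, J. Differential Equations 248 (2010).

[3] A. C. Bagy, Z. Chbani, H. Riahi, *Combining strong convergence, values fast convergence and vanishing of gradients for a proximal point algorithm using Tikhonov regularization in a Hilbert space*, arXiv:2309.13200.

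[4] J. Bolte, E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program. 195 (2022).

[5] E. Boursier, S. Pesme, R.-A. Dragomir, *A theoretical framework for grokking: interpolation followed by Riemannian norm minimisation*, preprint, 2025.

[6] R. Chill, M. A. Jendoubi, *Convergence to steady states in asymptotically autonomous semilinear evolution equations*, Nonlinear Anal. 53 (2003).

[7] R. Cominetti, J. Peypouquet, S. Sorin, *Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization*, J. Differential Equations 245 (2008).

[8] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[9] D. Drusvyatskiy, M. Larsson, *Approximating functions on stratified sets*, Trans. Amer. Math. Soc. 367 (2015).

[10] P. Frankel, G. Garrigos, J. Peypouquet, *Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates*, J. Optim. Theory Appl. 165 (2015).

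[11] S.-Z. Huang, P. Takáč, *Convergence in gradient-like systems which are asymptotically autonomous and analytic*, Nonlinear Anal. 46 (2001).

[12] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier 48 (1998).

[13] K. Kurdyka, A. Parusiński, *Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture*, Adv. Stud. Pure Math. 43 (2006).

[14] L. Lai, M. Song, *On the diameter of subgradient sequences in o-minimal structures*, preprint, 2025.

[15] S. Łojasiewicz, *Sur les trajectoires du gradient d'une fonction analytique*, Seminari di Geometria 1982–1983, Università di Bologna, 1984.

[16] N. Nguyen, G. Valette, *Lipschitz stratifications in o-minimal structures*, Ann. Sci. Éc. Norm. Supér. 49 (2016).

[17] A. Parusiński, *Lipschitz stratification of subanalytic sets*, Ann. Sci. Éc. Norm. Supér. 27 (1994).

[18] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

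[19] B. Wang, N. Ning, *On the convergence of continuous-time AdamW*, arXiv:2611.20437.
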